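\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}

\title{A proof without variances for policy identification\\ in average-reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuynman, Degenne and Kaufmann showed that an $\varepsilon$-optimal policy of a communicating average-reward Markov Decision Process can be identified, with no prior knowledge, from about $SAD/\varepsilon^2+S^2AD^2$ calls to a generative model. Here $S$ and $A$ count the states and actions and $D$ is the diameter. Their proof, like the later proofs of this rate that we know of, rests on Bernstein-type inequalities and bounds on accumulated variances. We give a short, self-contained proof in which no variance appears. Chernoff's bound turns the empirical Bellman equation into an inequality for the exponential of the value function under the true transitions. It then suffices to average this inequality and to evaluate it at a maximum. The proof applies to the original algorithm. It also shows that one can skip the estimation of $D$ and stop once the normalized empirical value is nearly constant. This removes the term $S^2AD^2$ and recovers the known improvement from $D$ to the optimal bias span, with explicit constants.
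\end{abstract}

\section{Introduction}

In average-reward reinforcement learning, an agent faces an unknown Markov Decision Process (MDP) and looks for a policy that earns a large reward per step in the long run. The criterion has no built-in horizon. The time scale that matters depends on the unknown transitions, so the agent has to decide from its data when it has seen enough.

Consider an MDP with $S\geq 2$ states and $A$ actions. Each pair $(s,a)$ has a known mean reward $r_{s,a}\in[0,1]$ and an unknown row vector $p_{s,a}$ of transition probabilities. A generative model returns independent draws from $p_{s,a}$ for any requested pair. We write $g_\pi(s)$ for the gain, or long-run average reward, of a policy $\pi$ started at $s$, and $g^\star$ for the optimal gain.

Let $\varepsilon,\delta\in(0,1)$. An algorithm that stops after $\tau$ draws and returns $\widehat\pi$ is $(\varepsilon,\delta)$-PAC if
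\[
\bP\left(\tau<\infty,\ \exists s:\ g^\star-g_{\widehat\pi}(s)>\varepsilon\right)\leq\delta .
\]
The main theorem of Tuynman, Degenne and Kaufmann \cite[Theorem 2]{TDK} concerns their algorithm Diameter Free Exploration (DFE), which is given no information on the transitions. It states that DFE is $(\varepsilon,\delta)$-PAC on communicating MDPs and that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
\tau=\widetilde\cO\left(\left[\frac{SAD}{\varepsilon^2}+D^2SA\right]\log\frac1\delta+D^2S^2A\right),
\end{equation}
where $D$ is the diameter.\footnote{The notation $\widetilde\cO$ omits constants and factors logarithmic in $S$, $A$, $D$ or $H$, $1/\varepsilon$ and $\log(1/\delta)$.} The difficult point is that the leading term is linear in $D$. For this, \cite{TDK} invokes a theorem of Zurek and Chen \cite{ZC23}, which refines the discounted analysis of \cite{Li} and combines it with the reduction of \cite{WWY}.

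\paragraph{Contributions}
We replace that chain of results with two elementary lemmas. They yield Theorem~\ref{th:value} in Section~\ref{sect:value}, which compares the empirical discounted value directly with the true gains. In Section~\ref{sect:dfe} we deduce the theorem of \cite{TDK}, for DFE itself and for all $\varepsilon$ and $\delta$. In Section~\ref{sect:stop} we deduce, in a few lines, a bound stronger than \eqref{eq:target} for a simpler algorithm. Besides textbook facts on finite MDPs, we use only Markov's inequality and, for the diameter stage of DFE, Hoeffding's inequality.

\section{Related work}\label{sect:related}

We first fix notation and recall the facts that we need from \cite{Puterman}. Policies are stationary and deterministic. A policy $\pi$ has a transition matrix $P_\pi$ and a reward vector $r_\pi$. For every stochastic matrix $P$, the limit $\overline P=\lim_T\frac1T\sum_{t<T}P^t$ exists, is stochastic and satisfies $\overline PP=\overline P$. The gain is $g_\pi=\overline{P_\pi}\,r_\pi$. Functions and inequalities act on vectors coordinatewise, scalars stand for constant vectors, and $\spn(h)=\max h-\min h$.

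Let $T_z$ be the hitting time of a state $z$. The diameter is $D=\max_{s\neq z}\min_\pi\bE^\pi_s[T_z]\geq1$, and the MDP is communicating if $D<\infty$. It is weakly communicating if it consists of a closed communicating set and of states that are transient under every policy. We assume at least this throughout. Then $g^\star\in[0,1]$ is a constant, and the optimal bias $b^\star$ satisfies
\begin{equation}\label{eq:opt}
g^\star+b^\star(s)=\max_a\{r_{s,a}+p_{s,a}b^\star\}.
\end{equation}
We fix a policy $\pi^\star$ that attains these maxima, so that $g_{\pi^\star}=g^\star$, and we put $H=\spn(b^\star)$. By \eqref{eq:opt}, $b^\star$ increases by at most $1$ per step in expectation under any policy. Hence $b^\star(z)-b^\star(s)\leq\bE_s^\pi[T_z]$, which gives the known inequality $H\leq D$ \cite{BT}.

\begin{table}[ht]
\centering
\caption{Sample complexity with a generative model, for $H\geq1$. Rows written with $\widetilde\cO$ leave out the dependence on $\delta$.}
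\label{tab}
\vspace{0.5em}
\begin{tabular}{lll}
\toprule
Reference & Bound & Needed to reach accuracy $\varepsilon$\\
\midrule
\cite{ZC23} & $\widetilde\cO(SAH\varepsilon^{-2})$ & $H$\\
\cite{TDK} & $\widetilde\cO(SAD\varepsilon^{-2}+S^2AD^2)$ & nothing\\
\cite{ZCplug} & $\widetilde\cO(SAD\varepsilon^{-2})$ & $D$, to set the sample size\\
\cite{ZCagn} & $\cO(SAH\varepsilon^{-2}\log^3(SAH/(\delta\varepsilon)))$ & nothing\\
\cite{ZC26} & $\cO(SAH\varepsilon^{-2}\log(SA/\delta))$ & $H$\\
\cite{ZC26} & $\cO(SAD\varepsilon^{-2}\log(SA/\delta))$ & $D$, to set the sample size\\
\cite{CLZ} & $\widetilde\cO(SAH\varepsilon^{-2})$ & nothing\\
Theorem~\ref{th:stop} & $\cO(SAH\varepsilon^{-2}\log(SA\log_2(2H)/\delta))$ & nothing\\
\midrule
\cite{WWY} & $\Omega(SAD\varepsilon^{-2}\log(1/\delta))$ & (worst-case lower bound)\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the results closest to ours. Zurek and Chen \cite{ZCagn} were the first to reach the rate $SAH/\varepsilon^2$ without prior knowledge. They double the sample size, try a grid of discount factors, and build confidence intervals for the gain from the minimum and maximum of the empirical value. Our Algorithm~\ref{alg:stop} is a reduced form of their method. Chen, Lu and Zhang \cite{CLZ} reach the same rate with a model-free algorithm.

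The simplest earlier analysis that we know of is \cite{ZC26}. It proves Bernstein-type inequalities for both the true and the empirical value function, each with a variance term. An error decomposition converts these into a guarantee for the discounted problem, which is refined to depend on a span and then transferred to the average reward. The resulting theorems are for a fixed sample size. To obtain a statement like \eqref{eq:target}, one must still add a diameter estimate or the stopping procedure of \cite{ZCagn}.

We keep one idea from this line of work. To decouple the empirical value from one row of the empirical kernel, Agarwal, Kakade and Yang \cite{AKY} embed it in a one-parameter family; see \cite{Li} for a version with state-action pairs. The observation that monotonicity in the parameter makes a covering argument unnecessary is due to \cite{ZC26}. Lemma~\ref{lem:chernoff} is a version of their argument for Chernoff's bound.

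Our simplification comes from keeping that bound in exponential form and applying Lemma~\ref{lem:compare}. This removes the variance estimates, the error decomposition and the reduction, and the true discounted MDP is never used. The same lemma gives both the correctness and the termination of a stopping rule.

The tools in this step are classical. The map $v\mapsto\log(pe^v)$ comes from risk-sensitive control \cite{HM}. An exponential substitution followed by a maximum principle is a standard device for elliptic equations. Bounding a gain by averaging a Bellman residual is the argument of \cite[Theorem 8.5.5]{Puterman}. A nonlinear function of the value also serves to absorb one-step errors in \cite{CLZ}, within a variance analysis.

\section{On the accuracy of the empirical value function}\label{sect:value}

Draw $n$ transitions from every pair and let $\hat p_{s,a}$ be their empirical distribution. Since DFE perturbs the rewards, we allow planning with any fixed rewards $\widetilde r$ such that $|\widetilde r_{s,a}-r_{s,a}|\leq\xi$ for all $(s,a)$. For $\eta>0$, let $v\in\R^S$ solve
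\begin{equation}\label{eq:emp}
(1+\eta)\,v(s)=\max_a\{\eta\,\widetilde r_{s,a}+\hat p_{s,a}v\},
\end{equation}
and let $\widehat\pi$ be any policy attaining the maxima. With $\gamma=1/(1+\eta)$, this is the fixed-point equation of a $\gamma$-contraction, so $v$ exists and is unique. It equals $1-\gamma$ times the optimal value of the empirical MDP with discount $\gamma$. The possible choices of $\widehat\pi$ are the optimal policies of that MDP.

\begin{theo}\label{th:value}
Let $\beta=\xi+\dfrac{\log(2SA/\delta)}{n\eta}$. With probability at least $1-\delta$,
\begin{gather}
\min v-\beta\ \leq\ g_{\widehat\pi}\ \leq\ g^\star\ \leq\ \max v+\beta,\label{eq:cert}\\
\|v-g^\star\|_\infty\ \leq\ \beta+\eta H.\label{eq:close}
\end{gather}
On this event, $g^\star-g_{\widehat\pi}\leq2\beta+\eta H$.
\end{theo}

\paragraph{Sketch of proof}
Take $\xi=0$. Although $v$ depends on the data, it obeys Chernoff's bound $\hat p_{s,a}v\leq\log(p_{s,a}e^v)+\eta\beta$ as a fixed vector would. By \eqref{eq:emp}, the vector $w=v-\beta$ then satisfies
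\[
P_{\widehat\pi}e^w-e^w\geq\eta\,e^w(w-r_{\widehat\pi}).
\]
Averaging under $\overline{P_{\widehat\pi}}$ cancels the left side and leads to $g_{\widehat\pi}\geq\min w$. Evaluating at a maximum of $e^{w-g^\star}-\eta b^\star$ leads to $\max w\leq g^\star+\eta H$. The other two bounds follow in the same way from $1-v$, $1-r$ and $\pi^\star$. Appendix~\ref{app:value} contains the complete proof.

\medskip

The two ends of \eqref{eq:cert} are computed from the data alone, while \eqref{eq:close} tells when they are close. If $H>0$ is known and $\xi=0$, the best choice of $\eta$ gives
\[
g^\star-g_{\widehat\pi}\leq\sqrt{8H\log(2SA/\delta)/n}.
\]
The corresponding bound in \cite[Theorem 4.2]{ZC26}, which also allows approximate planning, is $802\sqrt{H\log(8SA/\delta)/n}$.

\section{A short analysis of Diameter Free Exploration}\label{sect:dfe}

We restate DFE with the parameters of its two subroutines filled in. The first stage was adapted in \cite{TDK} from \cite{Tar1,Tar2}, and the second is the algorithm of \cite{ZC23}. Put
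\[
\ell(m)=\log\frac{2SA}{\delta}+(S-1)\log\left(e\left(1+\frac m{S-1}\right)\right),
\qquad
N_W=\min\{m\geq1:\ m\geq32W^2\ell(m)\}.
\]

\begin{algo}[DFE, \cite{TDK}]\label{alg:dfe}\leavevmode
\begin{enumerate}
\item \emph{Diameter stage.} For $W=1,2,4,\dots$:
\begin{itemize}
\item Bring the number of draws from each pair to $N_W$. Let $\mathcal P_{s,a}$ be the set of distributions within $\ell_1$ distance $1/(4W)$ of the empirical one.
\item For each state $z$, define $L_zu(z)=0$ and
\[
L_zu(s)=1+\min_a\min_{p'\in\mathcal P_{s,a}}p'u\qquad(s\neq z).
\]
Iterate $L_z$ from $0$, and let $u_z$ be the first iterate with $\|L_zu_z-u_z\|_\infty\leq1/2$.
\item Let $U=\max_z\|u_z\|_\infty$. If $U\leq W$, choose $\widehat D\in[U,4U]$ and go to the next stage.
\end{itemize}
\item \emph{Planning stage.} Draw $n=\lceil144C\widehat D\varepsilon^{-2}\log(24SA/(\delta\varepsilon))\rceil$ new transitions from each pair. Add independent uniform variables on $[0,\varepsilon/72]$ to the rewards. Return an optimal policy of the resulting empirical MDP with discount $\gamma=1-\varepsilon/(12\widehat D)$.
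\end{enumerate}
\end{algo}

The pseudo-code of \cite{TDK} takes $\widehat D=(1+U/(8W))U$, and the accompanying proof takes $\widehat D=2(1+U/W)U$. Both lie in $[U,4U]$. Their constant $C$ is an unspecified, sufficiently large universal constant from \cite{ZC23}. Here any fixed $C\geq1$ works.

\begin{theo}[Theorem 2 of \cite{TDK}]\label{th:dfe}
On any communicating MDP, with probability at least $1-\delta$, DFE stops, returns a policy with $g_{\widehat\pi}\geq g^\star-\varepsilon$, and uses
\[
\tau=\cO\left(\frac{SAD}{\varepsilon^2}\log\frac{SA}{\delta\varepsilon}+D^2SA\log\frac{SA}{\delta}+D^2S^2A\log(2D)\right)
\]
draws. In particular, it is $(\varepsilon,\delta)$-PAC and satisfies \eqref{eq:target}.
\end{theo}

\paragraph{Sketch of proof}
The vectors $u_z$ underestimate hitting times, so $U\leq D$. In the last round, the greedy policy for $u_z$ makes $u_z$ decrease by at least $1/4$ per step in expectation, so $D\leq4U$. Theorem~\ref{th:value} then applies to the planning stage, with $2\beta+\eta H<\varepsilon$. Appendix~\ref{app:dfe} contains the complete proof.

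\section{A stopping rule that needs no diameter estimate}\label{sect:stop}

By \eqref{eq:cert}, the loss of $\widehat\pi$ is at most $\spn(v)+2\beta$, a quantity that the learner observes. The diameter stage can therefore be dropped.

\begin{algo}\label{alg:stop}
For $k=1,2,\dots$, set
\[
\eta_k=\frac{\varepsilon}{6\cdot2^k},\qquad
\delta_k=\frac{\delta}{k(k+1)},\qquad
n_k=\left\lceil\frac{36\cdot2^k}{\varepsilon^2}\log\frac{2SA}{\delta_k}\right\rceil .
\]
Bring the number of draws from each pair to $n_k$, and solve \eqref{eq:emp} with $\eta=\eta_k$ and $\widetilde r=r$. If $\spn(v)\leq2\varepsilon/3$, stop and return $\widehat\pi$.
\end{algo}

\begin{theo}\label{th:stop}
Consider a weakly communicating MDP, and let $K$ be the least integer $k\geq1$ with $2^k\geq H$. With probability at least $1-\delta$, Algorithm~\ref{alg:stop} returns a policy with $g_{\widehat\pi}\geq g^\star-\varepsilon$ after
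\[
\tau\leq SA\left\lceil\frac{72\max(H,1)}{\varepsilon^2}\log\frac{2SAK(K+1)}{\delta}\right\rceil
\]
draws.
\end{theo}

\begin{proof}
Attach an infinite sequence of draws to each pair, so that every round is defined. Since $\sum_k\delta_k=\delta$, with probability at least $1-\delta$ the bounds \eqref{eq:cert} and \eqref{eq:close} hold in all rounds with $\beta\leq\varepsilon/6$. When the algorithm stops, \eqref{eq:cert} gives $g^\star-g_{\widehat\pi}\leq\spn(v)+2\beta\leq\varepsilon$. In round $K$, \eqref{eq:close} gives $\spn(v)\leq2(\beta+\eta_KH)\leq2\varepsilon/3$. Thus $\tau\leq SAn_K$, and $2^K\leq2\max(H,1)$.
\end{proof}

Since $\max(H,1)\leq D$, this bound implies \eqref{eq:target}. A reader who wants the guarantee of \cite{TDK} for some algorithm without prior knowledge therefore needs only the proof above and Appendix~\ref{app:value}. There is no conflict with the hardness of estimating $H$ shown in \cite[Theorem 1]{TDK}: the algorithm may stop long before round $K$, and it provides no upper bound on $H$.

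\section{Conclusion and perspective}

Policy identification without prior knowledge follows from Chernoff's bound and one comparison lemma for Markov chains. The argument covers DFE, as well as a simpler algorithm whose cost depends on $H$ instead of $D$. The union bound over rounds leaves a $\log\log H$ term in Theorem~\ref{th:stop}. A similar term is noted in \cite{ZC26}, and we do not know whether it is necessary. We have not considered the lower bounds or the online results of \cite{TDK}. Lemma~\ref{lem:chernoff} uses sample sizes fixed in advance, and a version for adaptive sampling would be a natural step towards the online setting.

\appendix

\section{Proof of Theorem~\ref{th:value}}\label{app:value}

The first lemma is the only probabilistic step.

\begin{lem}\label{lem:chernoff}
For every pair $(s,a)$, sign $\sigma\in\{-1,1\}$ and $\alpha>0$, the solution $v$ of \eqref{eq:emp} satisfies
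\[
\bP\left(\sigma\hat p_{s,a}v>\log(p_{s,a}e^{\sigma v})+\alpha\right)\leq e^{-n\alpha}.
\]
\end{lem}

\begin{proof}
Condition on the draws from all other pairs. For $q\in\R$, let $v^q$ be the unique solution of \eqref{eq:emp} when the single term $\hat p_{s,a}v$ is replaced by the number $\sigma q$. These vectors do not depend on the draws from $(s,a)$. Their equations give
\[
\|v^q-v^{q'}\|_\infty\leq\gamma\max\left(\|v^q-v^{q'}\|_\infty,\,|q-q'|\right),
\]
so $\|v^q-v^{q'}\|_\infty\leq\gamma|q-q'|$. Consequently
\[
\widehat F(q)=\sigma\hat p_{s,a}v^q
\qquad\text{and}\qquad
F(q)=\log(p_{s,a}e^{\sigma v^q})+\alpha
\]
are contractions of $\R$. The fixed point of $\widehat F$ is $\hat q=\sigma\hat p_{s,a}v$, because $v^{\hat q}=v$. The fixed point $q_0$ of $F$ is not random under our conditioning. Both $q-F(q)$ and $q-\widehat F(q)$ are strictly increasing in $q$, so
\[
\hat q>F(\hat q)\iff\hat q>q_0\iff\widehat F(q_0)>q_0 .
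\]
The event on the left is the one in the statement. The event on the right has probability at most $e^{-n\alpha}$ by Markov's inequality, since
\[
\bE\left[e^{n\widehat F(q_0)}\right]=\left(p_{s,a}e^{\sigma v^{q_0}}\right)^n=e^{n(q_0-\alpha)}.\qedhere
\]
\end{proof}

The second lemma concerns a single Markov chain, which may be periodic or have several recurrent classes.

\begin{lem}\label{lem:compare}
Let $P$ be a stochastic matrix, $r\in[0,1]^S$ and $\eta>0$. Suppose that $w\in\R^S$ satisfies
\[
\log(Pe^w)\geq w+\eta(w-r).
\]
\begin{itemize}
\item[(i)] We have $\overline Pr\geq\min w$.
\item[(ii)] If a number $c\geq0$ and a vector $h$ satisfy $r+Ph-h\leq c$, then $\max w\leq c+\eta\spn(h)$.
\end{itemize}
\end{lem}

\begin{proof}
For a number $c\geq0$, put $x=w-c$ and $f=e^x/\eta$. The hypothesis and $e^t\geq1+t$ give $Pf-f\geq e^x(x+c-r)$. Since $c-r\geq-1$, at every state where $x\geq0$ we get
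\begin{equation}\label{eq:key}
r+Pf-f-c\ \geq\ xe^x+(e^x-1)(c-r)\ \geq\ xe^x-e^x+1\ =\ \int_0^xte^t\,dt .
\end{equation}

(i) The claim is trivial if $\min w<0$. Otherwise take $c=\min w$. Then \eqref{eq:key} gives $r+Pf-f\geq c$ at every state. Multiply by $\overline P$ and use $\overline PP=\overline P$.

(ii) Let $s$ maximize $f-h$. At this state $Pf-f\leq Ph-h$, so the left side of \eqref{eq:key} is at most $0$. This rules out $x(s)>0$, so $\eta f(s)\leq1$. By the choice of $s$ we have $f\leq f(s)+\spn(h)$. Hence $1+x\leq e^x=\eta f\leq1+\eta\spn(h)$ at every state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Let $\alpha=\log(2SA/\delta)/n$, so that $\eta\beta=\eta\xi+\alpha$. By Lemma~\ref{lem:chernoff} and a union bound, with probability at least $1-\delta$,
\[
\log(p_{s,a}e^{\sigma v})\geq\sigma\hat p_{s,a}v-\alpha\qquad\text{for all $(s,a)$ and both signs $\sigma$.}
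\]
By \eqref{eq:emp}, $\hat p_{s,a}v\leq v(s)+\eta(v(s)-\widetilde r_{s,a})$, with equality when $a=\widehat\pi(s)$. Therefore
\[
\log(P_{\widehat\pi}e^{v})\geq v+\eta(v-r_{\widehat\pi}-\beta),
\qquad
\log(P_{\pi^\star}e^{-v})\geq-v+\eta(r_{\pi^\star}-v-\beta).
\]
The first inequality is the hypothesis of Lemma~\ref{lem:compare} for $(P,r,w)=(P_{\widehat\pi},\,r_{\widehat\pi},\,v-\beta)$. By \eqref{eq:opt}, part (ii) applies with $(c,h)=(g^\star,b^\star)$. The two parts give
\[
g_{\widehat\pi}\geq\min v-\beta,\qquad\max v\leq g^\star+\beta+\eta H.
\]
The second inequality is the hypothesis for $(P,r,w)=(P_{\pi^\star},\,1-r_{\pi^\star},\,1-v-\beta)$. Since $\pi^\star$ attains the maxima in \eqref{eq:opt}, part (ii) applies with $(c,h)=(1-g^\star,-b^\star)$. The two parts give
\[
g^\star\leq\max v+\beta,\qquad\min v\geq g^\star-\beta-\eta H.
\]
Together with $g_{\widehat\pi}\leq g^\star$, these four bounds are \eqref{eq:cert} and \eqref{eq:close}. The first and the last give $g^\star-g_{\widehat\pi}\leq2\beta+\eta H$.
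\end{proof}

\section{Complements for Section~\ref{sect:dfe}}\label{app:dfe}

\subsection{The diameter stage}

\begin{lem}\label{lem:diam}
With probability at least $1-\delta/2$, the diameter stage ends with $\max(1,D/4)\leq U\leq D$, after $\cO\left(D^2\log(SA/\delta)+D^2S\log(2D)\right)$ draws per pair.
\end{lem}

\begin{proof}
\emph{The confidence sets.} If $p_{s,a}\notin\mathcal P_{s,a}$, then the empirical frequency of some set of states exceeds its probability by more than $1/(8W)$. As in \cite{Weissman}, apply Hoeffding's inequality to each set. The probability that this happens for some pair in round $W$ is at most
\[
SA\,2^Se^{-N_W/(32W^2)}\leq SA\,2^Se^{-\ell(N_W)}\leq\frac{\delta}{N_W}\leq\frac{\delta}{32W^2}.
\]
Here we used $2^S\leq2e^{S-1}$, $(1+\frac m{S-1})^{S-1}\geq m$ and $\ell\geq1$. The sum over $W=1,2,4,\dots$ is less than $\delta/2$. Assume from now on that $p_{s,a}\in\mathcal P_{s,a}$ for all pairs in all rounds.

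\emph{Upper bound on $U$.} By induction on $j$, we have $(L_z^j0)(s)\leq\bE_s^\pi[\min(j,T_z)]$ for every policy $\pi$. The iterates are thus bounded by $D$. They are nondecreasing because $L_z$ is monotone, so $u_z$ exists. Since $\|L_z0\|_\infty=1$, we get $1\leq U\leq D$ in every round. In particular the stage ends with $W<2D$.

\emph{Lower bound on $U$.} In the last round $0\leq u_z\leq W$. For $s\neq z$, let the action $a=\pi(s)$ and the distribution $p'$ attain the minimum in $L_zu_z(s)$. Then $p'u_z\leq u_z(s)-1/2$ and $\|p_{s,a}-p'\|_1\leq1/(2W)$, so
\[
p_{s,a}u_z\leq p'u_z+\frac W2\|p_{s,a}-p'\|_1\leq u_z(s)-\frac14 .
\]
Summing along a trajectory of $\pi$ gives $\bE_s^\pi[\min(j,T_z)]\leq4u_z(s)$ for all $j$. Hence $D\leq4U$.

\emph{Number of draws.} Put $M=64W^2\leq256D^2$. The inequality $\log(ey)\leq\log M+y/M$ gives
\[
32W^2\ell(m)\leq\frac M2\left(\log\frac{2SA}\delta+S\log M\right)+\frac{S-1+m}{2}.
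\]
It follows that $N_W\leq M\left(\log(2SA/\delta)+S\log M\right)+S$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dfe}}

Condition on the reward perturbations and on an outcome of the diameter stage that satisfies the conclusion of Lemma~\ref{lem:diam}. Then $1\leq\widehat D\leq4D$ and $H\leq D\leq4\widehat D$. The planning stage solves \eqref{eq:emp} on new draws, with $\xi=\varepsilon/72$ and
\[
\eta=\frac1\gamma-1=\frac{\varepsilon}{12\widehat D-\varepsilon}\in\left[\frac{\varepsilon}{12\widehat D},\,\frac{\varepsilon}{11\widehat D}\right].
\]
Since $C\geq1$, we have $n\eta\geq12\log(4SA/\delta)/\varepsilon$. Theorem~\ref{th:value} at level $\delta/2$ therefore applies with $\beta\leq\varepsilon/72+\varepsilon/12=7\varepsilon/72$. With conditional probability at least $1-\delta/2$,
\[
g^\star-g_{\widehat\pi}\leq2\beta+\eta H\leq\frac{7\varepsilon}{36}+\frac{4\varepsilon}{11}<\varepsilon .
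\]
Both stages thus succeed with probability at least $1-\delta$. The total number of draws is $SA(N_W+n)$, and the stated bound follows from Lemma~\ref{lem:diam} and $\widehat D\leq4D$. \qed

\end{document}
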